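# A Transfer Principle for Lipschitz Retractions onto Convex Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare, in an arbitrary unitarily invariant norm, the best Lipschitz constant of a retraction onto a closed convex spectral set of real symmetric matrices with the best constant for its set of eigenvalue vectors. Up to an absolute factor, the first is at most the second plus the constant of one fixed set, the cone of positive semidefinite matrices. In the operator norm, every nonempty closed convex spectral set is a Lipschitz retract with an absolute constant. In the trace norm, the worst constant has order $\log\log n$.

**Keywords:** Spectral set, positive semidefinite matrices, Lipschitz retraction, unitarily invariant norm, majorization, Hadamard multiplier, Clarke generalized Jacobian.

**Mathematics Subject Classification (2020):** primary: 15A60, 49J52, secondary: 47A55, 54C15, 90C22.

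## 1 Introduction

### 1.1 Motivations

Write $S^n$ for the space of real symmetric $n\times n$ matrices, $S^n_+$ for the positive semidefinite cone, and $\lambda(X)$ for the vector of eigenvalues of $X$ in non increasing order. Throughout, $C\subset\mathbb R^n$ is nonempty, closed, convex and invariant under permutations. The sets $\lambda^{-1}(C)$ are the closed convex *spectral sets*. They include $S^n_+$, the density matrices and the sublevel sets of convex functions of the eigenvalues.

Equip $\mathbb R^n$ with a symmetric gauge function $\Phi$, and $S^n$ with the associated unitarily invariant norm. A *retraction* onto a set $K$ is a map from the whole space into $K$ that fixes each point of $K$. We denote by $\rho(K)$ the infimum of the Lipschitz constants of such maps. It measures how stably the constraint $K$ can be enforced.

In the Frobenius norm, the Euclidean projection gives $\rho\le1$. In other norms this projection can expand distances [9]. For $S^n_+$, the reason is visible in the Clarke generalized Jacobian computed by Malick and Sendov [15]. That Jacobian is built from the matrices $[x_i/(x_i+y_k)]$ and from their $0$–$1$ limits. The limits act as triangular truncations, and the Lipschitz constant in the trace and operator norms has order $\log n$ (see [6]). Other sets behave worse: in the same two norms, the Euclidean projection onto the Frobenius ball has a constant of order $\sqrt n$. This suggests three questions.

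(i) Is $\rho(\lambda^{-1}(C))$ controlled by $\rho(C)$?

(ii) For a given norm, which set loses the most in the passage from vectors to matrices?

(iii) How large can $\rho(\lambda^{-1}(C))$ be in the operator and trace norms?

Our main result, Theorem 4.2, answers the first two. There is an absolute constant $c_0$ such that, for all $n$, $\Phi$ and $C$,

$$\rho(C)\le\rho(\lambda^{-1}(C))\le c_0\big(\rho(C)+\rho(S^n_+)\big).$$

Since $\rho(\mathbb R^n_+)=1$, the semidefinite cone is, up to an absolute factor, the worst case in every norm. Theorem 5.2 answers the third question. In the Ky Fan $k$-norm, the supremum of $\rho(\lambda^{-1}(C))$ over $C$ has order $\log\log(k+2)$, whatever $n\ge k$ is. The operator norm is the case $k=1$ and the trace norm is the case $k=n$.

Transfer from vectors to matrices is known for convexity [7], twice differentiability [13] and prox-regularity [5]. For Lipschitz maps, the usual lift keeps the eigenvectors and applies the vector map to the eigenvalues. Its derivative contains the divided differences of a general Lipschitz function. In the Schatten norms with $1<p<\infty$ these are bounded multipliers, by the theorem of Potapov and Sukochev [17], which essentially settles (i) for those norms. In the operator norm the sharp general bound is $\log n$, by Aleksandrov and Peller [1]. We therefore use a different lift. It outputs a matrix whose spectrum is only *majorized* by the prescribed vector, and this leaves room to choose a much more regular function.

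Several ingredients come from elsewhere. A double logarithm, obtained by counting dyadic scales, appears in the estimate of [1] for the operator absolute value. Least elements for majorization in trace norm balls were found in [10, 11]. Section 3 starts from the proximal map of the sorted $\ell_1$ norm [4] and uses Lindley's queueing recursion [14]. The averaging in Proposition 2.4 goes back to Rudin [18].

### 1.2 Basic notation

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if also $b\lesssim a$. We normalize $\Phi(1,0,\dots,0)=1$, and $\varphi(k)$ is the value of $\Phi$ at a vector with $k$ ones and $n-k$ zeros. Thus $\varphi(n)=\|I\|$.

We extend $\Phi$ to vectors of any length, by padding with zeros or by keeping the $n$ largest absolute values. For a matrix $B$ of any size, $\|B\|$ is $\Phi$ of its singular values.

The non increasing rearrangement of $x$ is $x^\downarrow$, and $W$ is the cone of nonnegative non increasing vectors in $\mathbb R^n$. We write $x\prec_w y$ if each initial sum of $x^\downarrow$ is at most that of $y^\downarrow$, and $x\prec y$ if in addition the total sums agree. The following facts are standard [3]. If $x\prec y\in C$, then $x\in C$. If $|x|\prec_w|y|$, then $\Phi(x)\le\Phi(y)$. The maps $x\mapsto x^\downarrow$ and $\lambda$ are $1$-Lipschitz. Finally, for $x\in\mathbb R^n$,

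$$|x|^\downarrow_k\le\frac{\Phi(x)}{\varphi(k)},\qquad \frac1n\sum_i|x_i|\le\frac{\Phi(x)}{\varphi(n)}.\tag{1}$$

We fix a smooth even probability density $\eta$ supported in $[-1,1]$, and put $h_\sigma(t)=\int h(t-\sigma\theta)\eta(\theta)\,d\theta$.

### 1.3 Hadamard multipliers

For a rectangular matrix $M$, let $|M|_\Phi=\sup_{B\ne0}\|M\circ B\|/\|B\|$, where $\circ$ is the entrywise product. This quantity is invariant under transposition and does not increase on passing to a submatrix.

Let $\gamma(M)$ be the infimum of $\max_i|u_i|\cdot\max_k|v_k|$ over all representations $M_{ik}=\langle u_i,v_k\rangle$ in a Hilbert space. Then $\gamma$ is a norm, it is submultiplicative for $\circ$, and $|M|_\Phi\le\gamma(M)$ for every $\Phi$, see [2]. If $M$ is a *direct sum* of blocks, meaning that the blocks occupy disjoint rows and disjoint columns, then $\gamma(M)$ is the maximum over the blocks. We call $M$ *negligible* if $\gamma(M)\lesssim1$.

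Integrating the rank one matrices $[e^{-tx_i}e^{-ty_k}]$ gives, for $x_i>0$ and $y_k\ge0$,

$$\gamma\Big(\Big[\frac1{x_i+y_k}\Big]\Big)\le\frac1{\min x+\min y}.\tag{2}$$

For smooth $f$ and points $t_1,\dots,t_n$, let $f^{[1]}$ be the matrix of divided differences $(f(t_i)-f(t_k))/(t_i-t_k)$, with the value $f'(t_i)$ when $t_i=t_k$. In an eigenbasis of $X$, the derivative of $X\mapsto f(X)$ is Hadamard multiplication by $f^{[1]}$, taken at $\lambda(X)$ [3].

Peller [16] proved that $\gamma(f^{[1]})\lesssim\sigma\sup|f|$ when the Fourier transform of $f$ is supported in $[-\sigma,\sigma]$. Summing over dyadic frequency bands gives the standard consequence

$$\gamma(f^{[1]})\lesssim(\sup|f|\cdot\sup|f''|)^{1/2}.\tag{3}$$

**Lemma 1.1** *Let $b\in\{\sqrt2,2\}$ and $\tau>0$. Suppose that $x_ib^{-n_i}$ and $y_kb^{-n'_k}$ lie in $[\tau,4\tau]$, for some integers $n_i,n'_k$. Then*
$$\Big[\frac{x_i}{x_i+y_k}\Big]-\big[\mathbf 1\{n_i\ge n'_k\}\big]$$
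*is negligible.*

*Proof.* Fix $d\in\mathbb Z$. The entries with $n_i-n'_k=d$ form a direct sum, indexed by the value of $n_i$. They equal $-y_k/(x_i+y_k)$ if $d\ge0$, and $x_i/(x_i+y_k)$ if $d<0$. By (2), each block has $\gamma\le4b^{-|d|}$. Now sum over $d$. ∎

## 2 Multipliers controlled by the semidefinite cone

This section attaches a number $\mu$ to the norm and shows that $\mu\lesssim\rho(S^n_+)$. It then bounds a class of divided difference matrices in terms of $\mu$.

### 2.1 Staircase matrices

Put $m=\lfloor\log_2\varphi(n)\rfloor$. For $0\le j\le m$, let $D_j$ be the number of $k\in\{1,\dots,n\}$ with $\varphi(k)<2^{j+1}$. Since $\varphi$ is non decreasing and subadditive, and $D_j<n$ for $j<m$, we have

$$\varphi(D_j)\ge2^j\quad(j\le m-1),\qquad D_{j+1}\ge2D_j\quad(j\le m-2).\tag{4}$$

**Definition 2.1 (The number $\mu$)** For $0\le J\le m$, the matrix $Z_J$ has $D_j$ rows and $D_j$ columns labelled $j$, for each $j=0,\dots,J$. An entry is $1$ if its row label is at most its column label, and $0$ otherwise. We put $\mu_J=|Z_J|_\Phi$ and $\mu=\mu_m$.

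Up to the order of rows and columns, these are staircases of the kind that generate the Clarke generalized Jacobian in [15].

**Lemma 2.2** *We have $\mu_0=1$, $\mu_{J+1}\le\mu_J+1$ and $1\le\mu\lesssim\log\log(\varphi(n)+2)$. For the Ky Fan $k$-norm, $\mu\asymp\log\log(k+2)$.*

*Proof.* The matrix $Z_0$ consists of ones. The matrix $Z_{J+1}$ is obtained from $Z_J$ by adding zero rows and then columns of ones.

Group the pairs of labels $j<j'$ according to the highest binary digit at which they differ. Each group gives a direct sum of blocks of ones, and so do the pairs $j=j'$. Hence $\gamma(Z_m)\le1+\lceil\log_2(m+1)\rceil$.

For the Ky Fan norm, $\varphi(n)=k$ and $m+1\le k$, so the norm agrees with the trace norm on matrices of order $m+1$. The triangular truncation of that order is a submatrix of $Z_m$. On the trace class its norm is $\gtrsim\log(m+2)$, by [12] and duality. ∎

**Lemma 2.3** *Let $\tau>0$ and $A\ge2$. Let $x$ have at most $n$ coordinates, all at least $\tau$, with $\Phi(x)\le A\tau\varphi(n)$. Put $\ell_i=\lfloor\log_2(x_i/\tau)\rfloor$. For any integers $\ell'_k$ and any $y_k>0$, the matrices*
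$$\big[\mathbf 1\{\ell_i\ge\ell'_k\}\big]\qquad\text{and}\qquad\Big[\frac{x_i}{x_i+y_k}\Big]$$
*satisfy $|\cdot|_\Phi\lesssim\mu+\log A$.*

*Proof.* By Lemma 1.1 it suffices to treat the first matrix. Put $\nu=\lceil\log_2A\rceil$ and use the labels $j_i=m+\nu-\ell_i$ and $j'_k=m+\nu-\ell'_k$. The entries become $\mathbf 1\{j_i\le j'_k\}$.

If $N$ rows have label at most $j$, then (1) gives $\varphi(N)<2^{j+1}$. So the row labels lie in $[0,m+\nu]$, and for $j\le m$ at most $D_j$ rows have label at most $j$. Each of the $\nu$ row labels above $m$ contributes a rank one $0$–$1$ matrix. We discard those rows at cost $\nu$. We may then lower to $m$ the column labels above $m$, and delete the columns with negative labels. Call the result $Z$.

Given $B$, consider its submatrix with row labels at most $j$ and column label $j$. Let the columns of $Q_j$ be an orthonormal basis of the row space of this submatrix. There are at most $D_j$ of them. With $Q=\bigoplus_jQ_j$ we have
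$$Z\circ B=\big(Z'\circ(BQ)\big)Q^\top,$$
where $Z'$ is a submatrix of $Z_m$. Thus $\|Z\circ B\|\le\mu\|B\|$. ∎

### 2.2 A lower bound for the cone

**Proposition 2.4** *For every $\Phi$, we have $\mu\lesssim\rho(S^n_+)$.*

*Proof.* Let $R$ be an $L$-Lipschitz retraction onto $S^n_+$, so that $L\ge1$. Averaging $U^\top R(UXU^\top)U$ over $O(n)$, we may assume that $R$ commutes with orthogonal conjugation. Then $R(X)$ acts as a scalar on each eigenspace of $X$.

Put $\nu=\lceil\log_2(14L)\rceil$ and $J=m-\nu-4$. If $J<0$, then $\mu\le m+1\lesssim L$. Otherwise, let $X$ be the diagonal matrix that has, for $0\le j\le J$,

- the eigenvalue $-2^{-j/2}$ with multiplicity $D_j$;
- the eigenvalue $2^{-j/2}$ with multiplicity $r_j=D_{\nu+\lceil(J+j)/2\rceil}$.

Its other eigenvalues are zero. There is room for this, since by (4) the listed multiplicities add up to at most $6D_{m-4}\le n$.

Let $X_+$ be the positive part of $X$. Then
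$$\|R(X)-X_+\|\le L\|X-X_+\|\le L\sum_{j\le J}2^{-j/2}\,2^{j+1}\le7L\,2^{J/2}.$$
List the positive eigenvalues of $X$ as $x_i$ and the negative ones as $-y_k$. Write the corresponding eigenvalues of $R(X)$ as $\alpha_ix_i$ and $\beta_ky_k$, where $\beta_k\ge0$. Since $\varphi(r_j)\ge2^{\nu+(J+j)/2}$, the last display and (1) give $|\alpha_i-1|\le1/2$.

Conjugate $X$ by $e^{tK}$, with $K$ skew-symmetric, and let $t\to0$. This gives
$$\|KR(X)-R(X)K\|\le L\|KX-XK\|.$$
Taking $K$ supported between the positive and the negative eigenspaces, we get
$$|G|_\Phi\le2L,\qquad\text{where }\ G_{ik}=\frac{\alpha_ix_i-\beta_ky_k}{x_i+y_k}.$$
Now
$$\frac{x_i}{x_i+y_k}=1-\frac{\alpha_i-G_{ik}}{\alpha_i+\beta_k},$$
so by (2) the left-hand matrix has $|\cdot|_\Phi\lesssim L$. As $r_j\ge D_j$, Lemma 1.1 with $b=\sqrt2$ yields $\mu_J\lesssim L$. Finally, $\mu\le\mu_J+\nu+4\lesssim L$. ∎

### 2.3 Divided differences of regular functions

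**Definition 2.5 (Regular function)** A function $h:\mathbb R\to[0,\infty)$ is *regular* if it is non decreasing and $1$-Lipschitz, and if, whenever $0<\sigma_1<\sigma_2\le64\sigma_1$, the second derivative of $\min\{\max\{h,\sigma_1\},\sigma_2\}$ is a measure of total variation at most $25$.

Informally, $h$ bends by a bounded amount each time its value doubles. The next result shows that the contributions of the different doublings do not add up.

**Proposition 2.6** *Let $h$ be regular with $h\ge\tau>0$. Suppose that $\Phi(h(t_1),\dots,h(t_n))\le A\tau\varphi(n)$, where $A\ge2$. Then $f=h_\tau$ satisfies*
$$|f^{[1]}|_\Phi\lesssim\mu+\log A$$
*at the points $t_1,\dots,t_n$.*

*Proof.* The function $f$ is non decreasing and $1$-Lipschitz, with $f\ge\tau$ and $|f-h|\le\tau$. Put $u_i=f(t_i)$ and $\ell_i=\lfloor\log_2(u_i/\tau)\rfloor$, so that $\Phi(u)\le2A\tau\varphi(n)$. Since $f^{[1]}$ is symmetric, it suffices to treat the entries with $|\ell_i-\ell_k|\le1$ and those with $\ell_k\le\ell_i-2$.

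**a) Neighbouring levels.** Fix $d\in\{-1,0,1\}$. The entries with $\ell_k=\ell_i+d$ form a direct sum indexed by $l=\ell_i$. Consider one block and put $\sigma=2^l\tau$.

Within distance $\tau$ of the points involved, $h$ takes values in $[\sigma/6,6\sigma]$. So $f=H_\tau$ near these points, where $H=\min\{\max\{h,\sigma/8\},8\sigma\}$. The function $\psi=\frac12(|\cdot|_\tau-|\cdot|_\sigma)$ has compact support, and
$$H_\tau(t)=H_\sigma(t)+\int\psi(t-c)\,H''(dc).\tag{5}$$
By (3), the divided differences of $H_\sigma$ are negligible.

Fix $c$. Put $z_i=t_i-c$, let $\varepsilon_i=\pm1$ be a sign of $z_i$, and let $n_i=\lfloor\log_2\max\{1,|z_i|/\tau\}\rfloor$. For $\theta\in\{\tau,\sigma\}$, (3) allows us to replace $|\cdot|_\theta$ by $\sqrt{(\cdot)^2+\theta^2}$ with negligible error. With $\xi_i=\sqrt{z_i^2+\theta^2}$, the divided differences of the latter function are
$$\frac{z_i+z_k}{\xi_i+\xi_k}=\varepsilon_k+(\varepsilon_i-\varepsilon_k)\frac{\xi_i}{\xi_i+\xi_k}+\frac{(z_i-\varepsilon_i\xi_i)+(z_k-\varepsilon_k\xi_k)}{\xi_i+\xi_k}.$$
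The last term is negligible by (2), because $|z_i-\varepsilon_i\xi_i|\le\theta\le\xi_i$. Apply Lemma 1.1 to the middle term for both values of $\theta$, and use the identity
$$\mathbf 1\{n_i\ge n_k\}-\mathbf 1\{\max(n_i,l)\ge\max(n_k,l)\}=\mathbf 1\{n_i\le l\}\,\mathbf 1\{n_k\le l\}\big(\mathbf 1\{n_i\ge n_k\}-1\big).$$
It follows that, on our block, the divided differences of $\psi(\cdot-c)$ have the form
$$G+E\circ[\mathbf 1\{n_i\ge n_k\}].$$
Here $G$ and $E$ are negligible, and $E$ vanishes outside the rows with $2^{n_i}\tau\le u_i$.

Now choose a point $c$ and a coefficient in $[-25,25]$ for each block, and form the direct sum. It has the same form, with column labels $n'_k$ computed from the point $c$ of the block containing column $k$. Lemma 2.3, applied to $x_i=2^{n_i}\tau\le u_i$, bounds it by a constant times $\mu+\log A$. The direct sum of the integral terms in (5) is an average of such matrices, so it obeys the same bound.

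**b) Distant levels.** In this part all matrices are zero outside the set $\ell_k\le\ell_i-2$. On this set,
$$f^{[1]}_{ik}=\Big(1-\frac{u_k}{u_i}\Big)\frac{u_i}{t_i-t_k}.$$
Splitting according to $d=\ell_i-\ell_k$ gives $\gamma([u_k/u_i])\le\sum_{d\ge2}2^{1-d}=1$. It remains to bound $[u_i/(t_i-t_k)]$.

Let $l_0=\min_i\ell_i$ and $b_{l_0}=\min_it_i$. For $l_0<l\le\max_i\ell_i$, let $b_l$ be the first point at which $f=2^l\tau$. For a nonzero row $i$, put
$$v_{il}=\frac{u_i}{t_i-b_l}\qquad(l_0\le l\le\ell_i-1).$$
These numbers increase with $l$. They are at most $2$, because $f$ is $1$-Lipschitz and hence $t_i-b_{\ell_i-1}\ge u_i/2$.

For a nonzero column $k$ with $\ell_k=l$, put $y_k=b_{l+1}-t_k>0$ and $\theta_k=(t_k-b_l)/(b_{l+1}-b_l)\in[0,1]$. Direct computation gives
$$\frac{u_i}{t_i-t_k}=v_{il}+(v_{i,l+1}-v_{il})\,\theta_k\,\frac{t_i-b_{l+1}}{(t_i-b_{l+1})+y_k}.\tag{6}$$

The first term is $\int_0^2\mathbf 1\{v_{i\ell_k}>\alpha\}\,d\alpha$. For fixed $\alpha$, row $i$ of the integrand indicates that $\ell_k$ lies in some interval of integers. The integrand is therefore a difference of two matrices of the form $[\mathbf 1\{\ell_k\ge\ell'_i\}]$. Lemma 2.3 applies to their transposes, with $x=u$.

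For the second term, let $l_i(\alpha)$ be the index $l\le\ell_i-2$ with $v_{il}\le\alpha<v_{i,l+1}$. If there is no such index, row $i$ is taken to be zero. With $x_i(\alpha)=t_i-b_{l_i(\alpha)+1}$, the term equals
$$\int_0^2\mathbf 1\{\ell_k=l_i(\alpha)\}\,\theta_k\,\frac{x_i(\alpha)}{x_i(\alpha)+y_k}\,d\alpha.$$
The product of the first two factors has $\gamma\le1$. Moreover $u_i/2\le x_i(\alpha)\le u_i/\alpha$. So Lemma 2.3, with $\tau/2$ in place of $\tau$, bounds the third factor by a constant times $\mu+\log(4A/\alpha)$. Integrating in $\alpha$ finishes the proof. ∎

## 3 A regular shrinking function

Given $a,w\in W$, we construct a function $h$ that will be subtracted from the eigenvalues $a_i$. For each $k$, it must either merge $a_k$ with $a_{k+1}$ or remove enough from $a_1+\dots+a_k$. It must also be regular and depend on $(a,w)$ in a Lipschitz way.

### 3.1 Two auxiliary sequences

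Let $M=\lfloor\log_2n\rfloor+1$ and $B_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j\le M$. Pad $a$ and $w$ with zeros, and let $q_j$ and $\omega_j$ be their averages over $B_j$. In particular $q_M=\omega_M=0$.

For a sequence $\xi=(\xi_j)_{j=0}^M$, let $N(\xi)$ be $\Phi$ of the vector in which $\xi_j$ is repeated $2^j$ times. We use three properties of this norm.

- Averaging over the blocks is a contraction from $\Phi$ to $N$.
- A linear map that is a contraction for both $\max_j|\xi_j|$ and $\sum_j2^j|\xi_j|$ is a contraction for $N$, by weak majorization.
- The sequence $\xi^\sharp_j=\max_{i\ge j-1}|\xi_i|$ satisfies $N(\xi^\sharp)\le4N(\xi)$. Indeed, counted with multiplicities, each of its superlevel sets is at most four times as large as that of $|\xi|$.

Let $g$ be the projection of $q-\omega$ onto the cone $\{g_0\ge\dots\ge g_M\ge0\}$, for the inner product with weights $2^j$. Put $p=q-g$. Starting from $U_{-1}=0$, define
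$$e_j=\min\{4p_j,\ \omega_j+2^{-j}U_{j-1}\},\qquad U_j=U_{j-1}+2^j(\omega_j-e_j)\ge0.$$
One may view $U_j$ as the length of a queue with arrivals $2^j\omega_j$ and capacities $2^j\cdot4p_j$. We call $j$ a *break* if $g_j>g_{j+1}$, where $g_{M+1}=0$.

**Lemma 3.1** **a)** *We have $p_M=0$, and $0\le p_j-p_{j+1}\le q_j-q_{j+1}$ for $j<M$. The second inequality is an equality unless $j$ is a break.*

**b)** *If $j$ is a break, then $U_j=0$ and $e_i\le2p_j$ for all $i\ge j$.*

**c)** *The sequences $p$ and $e$ are Lipschitz functions of $(a,w)$, from $\Phi$ to $N$, with absolute constants. They vanish when $w=0$.*

*Proof.* **a)** The optimality conditions for the projection say that
$$\Delta_j=\sum_{i\le j}2^i(\omega_i-p_i)$$
is nonnegative, and is zero at breaks. Hence $p_j\ge\omega_j$ at a break. Since $p_M=-g_M$, the index $M$ is not a break and $p_M=0$. At a break $j<M$ we also get $p_{j+1}\le\omega_{j+1}\le\omega_j\le p_j$. The remaining assertions follow from $p=q-g$.

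**b)** We have $U_j=\max\{0,U_{j-1}+2^j(\omega_j-4p_j)\}$, so $U_j\le\Delta_j$ by induction. At a break, therefore, $U_j=0$ and $e_j\le\omega_j+2^{-j}\Delta_{j-1}=p_j$. For $i>j$,
$$e_i\le2^{-i}\sum_{j<l\le i}2^l\omega_l\le2\omega_{j+1}\le2p_j.$$

**c)** The projection is continuous and piecewise linear. Each piece averages over groups of consecutive indices and possibly sets the last group to zero. So the projection is $1$-Lipschitz for $N$.

The map $(\omega,p)\mapsto e$ is also continuous and piecewise linear. To describe a piece, cut the indices into runs after each $j$ with $U_j=0$. Then $e_j=4p_j$ when $U_j>0$. For a run $\{l,\dots,j\}$ with $U_j=0$,
$$2^je_j=\sum_{l\le i\le j}2^i\omega_i-4\sum_{l\le i<j}2^ip_i.$$
In each of the two variables, these linear maps have norm at most $8$, both for the maximum and for the weighted sum. The Lipschitz bound follows. If $w=0$, then $g=q$, and so $p=e=0$. ∎

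### 3.2 Study of $h$

**Definition 3.2 (The function $h$)** Consider the non decreasing step function
$$T(t)=\max\big\{\max(p_j,e_j)\ :\ 0\le j<M,\ q_{j+1}<t\big\},$$
with $\max\emptyset=0$. Let $h=h^{a,w}$ be the continuous function that vanishes where $T=0$ and elsewhere solves
$$h'=\min\{1,\ 2-h/T\}.\tag{7}$$

Solving (7) on the successive steps of $T$ shows that $0\le h\le2T$ and $0\le h'\le1$. Moreover, $h=0$ on $(-\infty,0]$.

**Proposition 3.3** *The function $h=h^{a,w}$ has the following properties.*

(i) *It is regular.*

(ii) *If $1\le k<n$ and $a_k-h(a_k)>a_{k+1}-h(a_{k+1})$, then $\sum_{i\le k}w_i\le24\sum_{i\le k}h(a_i)$.*

(iii) *If $\tilde h=h^{\tilde a,\tilde w}$ and $\delta_i=\sup_{t\le a_i}|h(t)-\tilde h(t)|$, then $\Phi(\delta)\lesssim\Phi(a-\tilde a)+\Phi(w-\tilde w)$.*

(iv) $\Phi(h(a_1),\dots,h(a_n))\lesssim\Phi(w)$.

*Proof.* (i) On the interval where $\sigma_1<h<\sigma_2$, we have $T\ge\sigma_1/2$ and
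$$h'=\chi\big(\log h-\log\min\{T,\sigma_2\}\big),\qquad\chi(x)=\min\{1,\max\{0,2-e^x\}\}.$$
The function $\chi$ is $2$-Lipschitz. The two logarithms are monotone and vary by at most $\log64$ and $\log128$. The ends of the interval add at most $2$, so the total variation is below $25$.

(ii) We first show, by downward induction from $j=M$, that
$$p_j\le h(q_j)\le4p_j.\tag{8}$$
On $(q_{j+1},q_j]$ we have $T\ge p_j$. Hence
$$h(q_j)\ge\min\{p_j,\ h(q_{j+1})+q_j-q_{j+1}\}=p_j.$$
If $j$ is a break, Lemma 3.1 gives $h(q_j)\le2T(q_j)\le4p_j$. If it is not, then $h(q_j)-p_j\le h(q_{j+1})-p_{j+1}\le3p_j$. This proves (8).

Suppose that $U_j>0$ and $q_{j+1}<q_j$. Then $j$ is not a break, so $p_j>0$. Also $T\ge e_j=4p_j\ge h$ on $(q_{j+1},q_j]$. Thus $h'=1$ on this interval.

Now let $k\in B_j$ satisfy the hypothesis of (ii). The interval $[a_{k+1},a_k]$ lies in $[q_{j+1},q_{j-1}]$, or in $[q_1,q_0]$ if $j=0$. The slope of $h$ is not identically $1$ on it. So $U_l=0$ for some nonnegative $l\in\{j-1,j\}$. Since $k\le3(2^{l+1}-1)$ and $w$ is non increasing,
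$$\sum_{i\le k}w_i\le3\sum_{r\le l}2^r\omega_r=3\sum_{r\le l}2^re_r\le12\sum_{r\le l}2^rp_r.$$
For $i\le2^r$ we have $a_i\ge q_r$, and hence $h(a_i)\ge p_r$ by (8). As $2^l\le k$, this gives $\sum_{r\le l}2^rp_r\le2\sum_{i\le k}h(a_i)$.

(iii) Put $\xi=|q-\tilde q|+|p-\tilde p|+|e-\tilde e|$. Fix $i\in B_j$ and let $\varepsilon=\xi_j^\sharp$. For $t\le a_i$, only indices at least $j-1$ occur in the definition of $T(t)$. Therefore
$$T(t)\le\tilde T(t+\varepsilon)+\varepsilon.$$
We claim that $h(t)\le\tilde h(t+\varepsilon)+2\varepsilon$ for $t\le a_i$. This holds for $t\le0$. Consider a point where it fails, and evaluate $\tilde h$ and $\tilde T$ at $t+\varepsilon$. From $\tilde h+2\varepsilon<h\le2T$ we get $\tilde T>0$. Using $\tilde h\le2\tilde T$, we then find
$$\frac hT>\frac{\tilde h+2\varepsilon}{\tilde T+\varepsilon}\ge\frac{\tilde h}{\tilde T}.$$
By (7), $h'(t)\le\tilde h'(t+\varepsilon)$ at almost every such point. The claim follows.

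Thus $h\le\tilde h+3\varepsilon$ on $(-\infty,a_i]$. By symmetry, $\tilde h\le h+3\varepsilon$ on $(-\infty,\tilde a_i]$. Both functions are non decreasing and $1$-Lipschitz, so
$$\delta_i\le3\xi_j^\sharp+|a_i-\tilde a_i|.$$
We conclude by $N(\xi^\sharp)\le4N(\xi)$ and Lemma 3.1 c).

(iv) Take $\tilde a=a$ and $\tilde w=0$ in (iii). ∎

## 4 Retractions onto spectral sets

### 4.1 A Lipschitz lower bound for majorization

The next map produces one matrix whose spectrum is majorized by all nearby vectors with a given sum. It does not depend on $C$.

**Theorem 4.1** *For every $\Phi$, there is a map $S:S^n\times W\times\mathbb R\to S^n$ such that*

**a)** $S(X,0,\operatorname{tr}X)=X$;

**b)** *$\lambda(S(X,w,s))\prec y$ for every non increasing $y\in\mathbb R^n$ with $\sum_iy_i=s$ and $|\lambda(X)-y|\prec_ww$;*

**c)** $\|S(X,w,s)-S(\tilde X,\tilde w,\tilde s)\|\lesssim\mu\|X-\tilde X\|+\Phi(w-\tilde w)+\dfrac{\varphi(n)}n|s-\tilde s|$.

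*Proof.* **Construction.** Write $\lambda_i=\lambda_i(X)$ and $r=\lceil n/4\rceil$. Let $c=c(X)$ be the average of $\lambda_r,\dots,\lambda_{n+1-r}$. At least $r$ eigenvalues are $\ge c$, and at least $r$ are $\le c$. Also $c(-X)=-c(X)$, and by (1),
$$\varphi(n)|c(X)-c(\tilde X)|\le2\|X-\tilde X\|.\tag{9}$$

Suppose that $w\ne0$. Put $\tau=\Phi(w)/\varphi(n)$, $a_i=\max\{\lambda_i-c,0\}$ and $h=h^{a,24w}$. Define
$$f(t)=(\max\{h,\tau\})_\tau(t-\tau),\qquad F(X,w)=f(X-cI).$$
Because of the shift, $f(t)$ depends on $h$ only through its values on $(-\infty,t]$. Note also that $|f-h|\le2\tau$ and that $f$ is constant on $(-\infty,0]$. Set
$$Z=X-F(X,w)+F(-X,w).$$

Let $z_i$ be the eigenvalue of $Z$ attached to $\lambda_i$. With $h^-$ the function $h$ associated with $-X$, put
$$x_i=\lambda_i-h(\lambda_i-c)+h^-(c-\lambda_i).$$
Both $x$ and $z$ are non increasing, and $|z_i-x_i|\le4\tau$. By Proposition 3.3(iv), $\|Z-X\|\lesssim\Phi(w)$. Denote the mean of the coordinates of a vector by a bar. By (1), we can fix an absolute multiple $\delta$ of $\tau$ such that
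$$|z_i-x_i|\le\delta,\qquad|\bar z-\bar\lambda|+\tau\le\delta.\tag{10}$$

Fix a smooth odd function $\zeta$ with $0\le\zeta'\le1$, equal to $t$ on $[-1,1]$ and constant on $[2,\infty)$. Define
$$V=9\delta\,\zeta\Big(\frac{Z-cI}{9\delta}\Big),\qquad S(X,w,s)=Z-V+\frac{s-\operatorname{tr}(Z-V)}n\,I.$$
For $w=0$ we take $Z=X$ and $V=0$. This gives a), and also b) when $w=0$. Since $\|Z-X\|+\|V\|\lesssim\Phi(w)$, the map is continuous at $w=0$. So we may assume below that $w$ and $\tilde w$ are nonzero.

**Majorization.** The initial sums of $y$ are concave in $k$. Hence, if a vector is constant on the indices in $(k',k'']$, and its initial sums are at most those of $y$ at $k'$ and $k''$, the same is true in between. We use this remark twice.

Suppose that $x_k>c$ and $x_k>x_{k+1}$. Since $a_i-h(a_i)=\max\{x_i-c,0\}$, Proposition 3.3(ii) applies and gives
$$\sum_{i\le k}x_i\le\sum_{i\le k}(\lambda_i-w_i)\le\sum_{i\le k}y_i.$$
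By the remark,
$$\sum_{i\le k}x_i\le\sum_{i\le k}y_i\qquad\text{whenever }x_k>c.\tag{11}$$

Let $v_i$ be the eigenvalues of $V$. Those of $S(X,w,s)$, in non increasing order, are
$$o_i=z_i-v_i+\bar v+\bar y-\bar z.$$
We have $|\bar y-\bar\lambda|\le\bar w\le\tau$, so $|\bar y-\bar z|\le\delta$ by (10).

Suppose that $z_k>c+9\delta$, and let $A\ge9\delta$ be the mean of $v_1,\dots,v_k$. For the last $r$ indices we have $x_i\le c$, and hence $v_i\le\delta$. Thus $k\le n-r$, and since $v$ is non increasing,
$$A-\bar v\ge\frac rn(A-\delta)\ge2\delta.$$
Combining this with (10) and (11), we obtain
$$\sum_{i\le k}o_i\le\sum_{i\le k}y_i+k\delta-2k\delta+k\delta=\sum_{i\le k}y_i.$$
The symmetric argument gives $\sum_{i>k}o_i\ge\sum_{i>k}y_i$ whenever $z_{k+1}<c-9\delta$. As $\bar o=\bar y$, the required inequality holds for these $k$ too. Finally, $o$ is constant on the indices with $|z_i-c|\le9\delta$, so the remark covers the remaining $k$. This proves b).

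**Lipschitz estimate.** Mark with a tilde the objects attached to $(\tilde X,\tilde w)$, and put $Y=X-cI$. Then
$$F(\tilde X,\tilde w)-F(X,w)=\big(\tilde f(\tilde Y)-f(\tilde Y)\big)+\big(f(\tilde Y)-f(Y)\big).\tag{12}$$
By (9), both $\|Y-\tilde Y\|$ and $\Phi(a-\tilde a)$ are at most $3\|X-\tilde X\|$.

Since $\lambda_i(\tilde Y)\le\tilde a_i$, the corresponding eigenvalue of the first term in (12) has absolute value at most
$$\sup_{t\le\tilde a_i}|h(t)-\tilde h(t)|+3|\tau-\tilde\tau|.$$
By Proposition 3.3(iii), this term has norm $\lesssim\|X-\tilde X\|+\Phi(w-\tilde w)$.

By Proposition 3.3(i) and (iv), Proposition 2.6 applies to $\max\{h,\tau\}$ at the points $\lambda_i(Y)-\tau$, with an absolute constant in its hypothesis. So the derivative of the fixed matrix function $f$ at $Y$ has norm $\lesssim\mu$. The second term in (12) therefore has norm $\lesssim\mu\|X-\tilde X\|$ when $\tilde X$ is close enough to $X$.

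These bounds hold at every point of any segment on which $w\neq0$. Hence, globally,
$$\|F(X,w)-F(\tilde X,\tilde w)\|\lesssim\mu\|X-\tilde X\|+\Phi(w-\tilde w),$$
and the same bound holds for $Z$.

Next, (3) and the boundedness of $\zeta(t)-t\zeta'(t)$ give
$$\|V-\tilde V\|\lesssim\|Z-\tilde Z\|+\varphi(n)|c-\tilde c|+\varphi(n)|\delta-\tilde\delta|.$$
Finally, $\varphi(n)|\operatorname{tr}B|/n\le\|B\|$ for every $B\in S^n$, by (1). This proves c). ∎

### 4.2 The transfer theorem

**Theorem 4.2 (Transfer of Lipschitz retractions)** *There is an absolute constant $c_0$ such that, for every $n$, every symmetric gauge function $\Phi$ on $\mathbb R^n$ and every nonempty closed convex permutation-invariant set $C\subset\mathbb R^n$,*
$$\rho(C)\le\rho(\lambda^{-1}(C))\le c_0\big(\rho(C)+\rho(S^n_+)\big).\tag{13}$$

*Proof.* Let $R$ be a retraction onto $\lambda^{-1}(C)$. The diagonal of a symmetric matrix is majorized by its spectrum. Hence $x\mapsto\operatorname{diag}R(\operatorname{Diag}x)$ is a retraction onto $C$, with no larger Lipschitz constant.

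Conversely, let $r$ be an $L$-Lipschitz retraction onto $C$. For $X\in S^n$, put
$$y=r(\lambda(X))^\downarrow,\qquad R(X)=S\Big(X,\ |\lambda(X)-y|^\downarrow,\ \sum_iy_i\Big).\tag{14}$$
By Theorem 4.1, $\lambda(R(X))\prec y\in C$, and $R(X)=X$ when $\lambda(X)\in C$. The second argument of $S$ is $(1+L)$-Lipschitz in $X$. By (1), the third is $(nL/\varphi(n))$-Lipschitz. So the Lipschitz constant of $R$ is $\lesssim\mu+L$. Proposition 2.4 completes the proof. ∎

**Corollary 4.3** *For every $\Phi$,*
$$\sup_C\frac{\rho(\lambda^{-1}(C))}{1+\rho(C)}\asymp\rho(S^n_+)\asymp\mu\lesssim\log\log(\|I\|+2).$$

*Proof.* We have $\rho(\mathbb R^n_+)=1$ and $\rho(S^n_+)\ge1$, so the first relation follows from (13). The construction (14) with $C=\mathbb R^n_+$ gives $\rho(S^n_+)\lesssim\mu$. The rest is Proposition 2.4 and Lemma 2.2. ∎

**Remark 4.4 (Other maps)** Formula (14) makes sense for any $L$-Lipschitz map $r:\mathbb R^n\to\mathbb R^n$. It gives a matrix map with Lipschitz constant $\lesssim L+\rho(S^n_+)$ and with
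$$\|R(X)-X\|\lesssim\Phi\big(r(\lambda(X))-\lambda(X)\big).$$
This one map satisfies $(\vartheta\circ\lambda)(R(X))\le\vartheta(r(\lambda(X)))$ for all convex permutation-invariant functions $\vartheta$ at once. ∎

## 5 Bounds that do not depend on the set

The right-hand side of (13) still involves $\rho(C)$. We now remove this term, by using only the distance to $C$ and a suitable value of the trace.

**Lemma 5.1** *Let $v\in W$ be such that $|x|\prec_wv$ whenever $x\in\mathbb R^n$ and $\Phi(x)\le1$. Then for every $C$ there is a retraction $R$ onto $\lambda^{-1}(C)$ with Lipschitz constant $\lesssim\mu+\Phi(v)$ and with*
$$\|R(X)-X\|\lesssim\Phi(v)\operatorname{dist}(X,\lambda^{-1}(C)).$$

*Proof.* Let $d(x)$ be the $\Phi$-distance from $x$ to $C$, and put
$$s(x)=\min\Big\{\sum_iy_i\ :\ y\in C,\ \Phi(y-x)\le2d(x)\Big\}.$$
We check that $s$ is Lipschitz. Let $y$ attain $s(x)$, let $\varepsilon=\Phi(x-\tilde x)>0$, and write $\tilde d=d(\tilde x)$. Then $\Phi(y-\tilde x)\le2\tilde d+3\varepsilon$. Let $y^0\in C$ be a nearest point to $\tilde x$, and put
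$$\tilde y=(1-\theta)y+\theta y^0,\qquad\theta=\frac{3\varepsilon}{\tilde d+3\varepsilon}.$$
Then $\tilde y\in C$ and $\Phi(\tilde y-\tilde x)\le2\tilde d$. Also $\Phi(\tilde y-y)\le\theta(3\tilde d+3\varepsilon)\le9\varepsilon$. By (1) and symmetry,
$$\frac{\varphi(n)}n|s(x)-s(\tilde x)|\le9\varepsilon.$$

Define
$$R(X)=S\big(X,\ 2d(\lambda(X))\,v,\ s(\lambda(X))\big).$$
If $y$ attains $s(\lambda(X))$, then $y^\downarrow\in C$ satisfies the hypothesis of Theorem 4.1 b). Together with part a), this shows that $R$ is a retraction. Part c) gives the Lipschitz bound.

Comparing $R(X)$ with $S(X,0,\operatorname{tr}X)=X$, and using $\Phi(v)\ge1$, we get $\|R(X)-X\|\lesssim\Phi(v)\,d(\lambda(X))$. Finally, $d(\lambda(X))\le\operatorname{dist}(X,\lambda^{-1}(C))$, because $\lambda$ is $1$-Lipschitz. ∎

**Theorem 5.2** *Let $K$ range over the nonempty closed convex spectral subsets of $S^n$.*

**a)** *In the Ky Fan $k$-norm, $1\le k\le n$,*
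$$\sup_K\rho(K)\asymp\log\log(k+2).$$
*The upper bound is achieved by retractions with $\|R(X)-X\|\lesssim\operatorname{dist}(X,K)$.*

**b)** *In every unitarily invariant norm, normalized as in Section 1.2, $\rho(K)\lesssim1+\log\|I\|$.*

*Proof.* **a)** If $\Phi(x)\le1$, the sum of the $j$ largest $|x_i|$ is at most $\max\{1,j/k\}$. So Lemma 5.1 applies to
$$v=(1,0,\dots,0)+k^{-1}(1,\dots,1),$$
for which $\Phi(v)=2$. The upper bound follows from Lemma 2.2. The lower bound follows from the same lemma and Proposition 2.4.

**b)** By (1), Lemma 5.1 applies to $v_i=1/\varphi(i)$. For this vector,
$$\Phi(v)\le\sum_{j\le m}2^{-j}\varphi(D_j)\le2(m+1).$$
Moreover $\mu\le m+1$ by Lemma 2.2. ∎

**Example 5.3 (Operator and trace norms)** For $k=1$, every nonempty closed convex spectral set has a retraction whose Lipschitz constant in the operator norm is bounded independently of the set and of $n$. For $k=n$, every such set has a retraction with constant $\lesssim\log\log(n+2)$ in the trace norm, and $S^n_+$ shows that this order cannot be lowered. In both cases the retraction returns a nearest point up to an absolute factor in distance. ∎

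## References

[1] A.B. ALEKSANDROV and V.V. PELLER. Estimates of operator moduli of continuity. *Journal of Functional Analysis*, 261:2741–2796, 2011.

[2] T. ANDO, R.A. HORN and C.R. JOHNSON. The singular values of a Hadamard product: a basic inequality. *Linear and Multilinear Algebra*, 21:345–365, 1987.

[3] R. BHATIA. *Matrix Analysis*. Springer, New York, 1997.

[4] M. BOGDAN, E. VAN DEN BERG, C. SABATTI, W. SU and E.J. CANDÈS. SLOPE: adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9:1103–1140, 2015.

[5] A. DANIILIDIS, A.S. LEWIS, J. MALICK and H.S. SENDOV. Prox-regularity of spectral functions and spectral sets. *Journal of Convex Analysis*, 15:547–560, 2008.

[6] E.B. DAVIES. Lipschitz continuity of functions of operators in the Schatten classes. *Journal of the London Mathematical Society*, 37:148–157, 1988.

[7] C. DAVIS. All convex invariant functions of hermitian matrices. *Archiv der Mathematik*, 8:276–278, 1957.

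[8] P.G. DODDS, T.K. DODDS, B. DE PAGTER and F.A. SUKOCHEV. Lipschitz continuity of the absolute value and Riesz projections in symmetric operator spaces. *Journal of Functional Analysis*, 148:28–69, 1997. (Extends [6] to symmetric norms.)

[9] P.J. GOULART, Y. NAKATSUKASA and N. RONTSIS. Accuracy of approximate projection to the semidefinite cone. *Linear Algebra and its Applications*, 594:177–192, 2020.

[10] E.P. HANSON and N. DATTA. Maximum and minimum entropy states yielding local continuity bounds. *Journal of Mathematical Physics*, 59:042204, 2018.

[11] M. HORODECKI, J. OPPENHEIM and C. SPARACIARI. Extremal distributions under approximate majorization. *Journal of Physics A*, 51:305301, 2018.

[12] S. KWAPIEŃ and A. PEŁCZYŃSKI. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

[13] A.S. LEWIS and H.S. SENDOV. Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, 23:368–386, 2001.

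[14] D.V. LINDLEY. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48:277–289, 1952.

[15] J. MALICK and H.S. SENDOV. Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices. *Set-Valued Analysis*, 14:273–293, 2006.

[16] V.V. PELLER. Hankel operators in the perturbation theory of unbounded self-adjoint operators. In *Analysis and Partial Differential Equations*, pages 529–544. Dekker, New York, 1990.

[17] D. POTAPOV and F. SUKOCHEV. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Mathematica*, 207:375–389, 2011.

[18] W. RUDIN. Projections on invariant subspaces. *Proceedings of the American Mathematical Society*, 13:429–432, 1962.
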